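# $\ell_1$-penalized Multinomial Regression with an Unknown Link: Identification, estimation, and inference for class-specific risk factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse multinomial regression is used to decide which predictors act on which class. With three or more classes, a misspecified logit link can assign a predictor to the wrong class, even under an independent Gaussian design. We study the model in which the observed class maximizes a linear score plus an error, where the errors are independent of the predictors and have an unknown joint distribution. No exclusion restrictions are imposed.

Suppose that the number of classes is fixed, the predictors are sub-Gaussian with enough continuous variation, and the contrasts are linearly independent on the continuous predictors. Suppose also that the link is analytic, as it is when the errors have an independent Gumbel or Gaussian component. We show that $O(\log n)$ convex programs estimate the $s$-sparse contrasts, up to a common scale, at the rate $\sqrt{s\log(np)/n}$. For $p\ge n$ and $2\le s\le\sqrt p$, this rate is optimal even when the link is known to be logit. We also construct confidence intervals of length $O(n^{-1/2})$ for individual coefficients when $n\gg s^2\log^2(np)$, up to a power of $\log n$.

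With bounded predictors, analyticity cannot be replaced by infinite differentiability. For Gaussian predictors, sub-Gaussian errors and well-conditioned contrasts, a second estimator, which is not computationally efficient, has error polynomial in the number of classes.

## 1. Introduction

High-dimensional studies with a categorical outcome often aim to learn which variables matter for which category. Tian, Rusinek, Masurkar and Feng [1] address this with a multinomial logit model whose contrasts against a reference class are sparse. They debias the Lasso and use the resulting $p$-values to find risk factors for separate dementia subtypes. When the model is misspecified, their target becomes the best logit approximator. This leaves open whether a discovery still concerns the subtype to which it is assigned.

For two classes there is a classical reassurance. Under a Gaussian design, a wrong link only rescales the coefficient vector, so zeros remain zeros [2, 3, 4]. Section 1.2 shows that this fails for three classes.

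We therefore remove the logit assumption. Let $\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(X,Y)$, where $X\in\mathbb R^p$, $K\ge3$, and
$$
Y=\operatorname*{arg\,max}_{1\le k\le K}\{\beta_k^\top X+\epsilon_k\},\qquad \beta_K=0,\qquad \epsilon\text{ independent of }X. \tag{1}
$$
The distributions of $\epsilon$ and $X$ are both unknown, and intercepts are absorbed into $\epsilon$. Independent standard Gumbel errors give the logit model of [1]. Adding any independent random vector to them gives a logit model with unmeasured risk factors, which may be shared among classes.

Put $d=K-1$ and $B^*=(\beta_1,\dots,\beta_d)$. The model is unchanged when $B^*$ and $\epsilon$ are multiplied by the same positive number. Our goal is to estimate $B^*$ up to this scale and to test its individual entries.

The obstacle is that the class probabilities are an unknown function of $d$ indices. A general multiple-index model identifies only the column space of $B^*$, and a change of basis destroys the pattern of zeros. The usual remedy is to declare in advance that certain predictors are excluded from certain classes. Here those exclusions are what we want to discover.

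We use instead a rigidity property of (1). The class probabilities form the gradient of a convex function. For every error distribution that makes this function twice continuously differentiable, its Hessians span all symmetric matrices (Lemma 1). Consequently, only a scalar change of basis preserves the gradient structure. Under the assumptions of Section 2, this leads to the following results.

1. For fixed $K$, the contrasts are identified uniformly over the unknown distributions and can be estimated at the logit rate (Theorems 1–3).
2. For fixed $K$, each coefficient has an asymptotically normal estimator. With an analytic link, the sample size requirement has the same order as in [1], apart from logarithms. No inverse Hessian needs to be sparse (Theorem 4).
3. Under a Gaussian design, assigning a predictor to the right class can be exponentially harder than detecting it. For errors of magnitude $R$, the worst-case cost is $\exp(\Theta(R^2))$, and the upper bound allows $K$ to grow (Theorems 5 and 6).

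### 1.1 Related works

Debiasing was introduced in [5, 6, 7], and [1] develops it for the multinomial logit model. Our weights follow the program of Javanmard and Montanari [7], with additional constraints that remove the unknown link. Cai and Guo [8] show that the sample size $(s\log p)^2$ is a barrier for adaptive intervals in linear regression.

For a single index, Eftekhari, Banerjee and Ritov [9] give high-dimensional inference under symmetric designs. Dai, Song, Barber and Raskutti [10] allow asymmetric designs and monotone Lipschitz links, with error of order $\sqrt s\,n^{-1/3}$ up to logarithms. The problem of separating classes does not arise in these models. Multiclass links that are gradients of convex functions are fitted in [11, 12], with an emphasis on prediction and calibration.

In econometrics, (1) is an additive random utility model, and its gradient structure is the Williams–Daly–Zachary theorem [13]. Maximum score methods rely on exchangeable errors or a similar rank-order property [14]. Methods that allow general dependence among the errors [15, 16, 17, 18] treat a fixed number of regressors. They use regressors specific to each alternative, or other known restrictions on the coefficients. Thompson [19] studies efficiency bounds.

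The closest identification idea is due to Allen and Rehbeck [20], who use symmetry of cross-derivatives together with regressors specific to each good. Keane [21] observed that even the parametric probit model is fragile without exclusion restrictions. We are not aware of an earlier root-$n$ procedure for (1) with nonparametric dependent errors and no such restrictions, even for fixed $p$.

### 1.2 An example: A risk factor assigned to the wrong subtype

Consider two disease subtypes and a healthy reference class. Each subtype has one risk factor of its own, and the subtypes share unmeasured causes. Let $\widetilde B$ minimize the population logit loss, as in the treatment of misspecification in [1].

**Proposition 1.** Let $K=3$, $X\sim N(0,I_p)$, $\beta_1=be_1$ and $\beta_2=be_2$. Let $\epsilon$ be a nondegenerate centered Gaussian vector with $\operatorname{Var}(\epsilon_1-\epsilon_2)<\operatorname{Var}(\epsilon_2-\epsilon_3)$. For all sufficiently small $b>0$, we have $\widetilde B_{21}<0$, although $B^*_{21}=0$.

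Any consistent test about the approximator will therefore report that the risk factor for subtype 2 protects against subtype 1. A robust standard error cannot repair this, because the error lies in the target.

### 1.3 Organization of this paper

Section 2 presents the methods and theorems. Section 3 discusses their limitations. All proofs are in the appendix.

### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the entrywise $\ell_2$, $\ell_1$ and $\ell_\infty$ norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Put $\ell=\log(np)$ and $\mathbf y=(\mathbb 1\{Y=k\})_{k\le d}$. The average over the data fold in use is denoted by $\widehat{\mathbb E}$.

For $u\in\mathbb R^d$, with $u_K=0$, define the convex function
$$
W(u)=\mathbb E\big[\max_k(u_k+\epsilon_k)-\max_k\epsilon_k\big].
$$
When $W$ is differentiable, ties have probability zero and $\mathbb E[\mathbf y\mid X]=\pi(B^{*\top}X)$, where $\pi=\nabla W$. We call $\pi$ the *link* and write $H=\nabla^2W$.

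Except in Theorem 6, $K$ is fixed, and $c,C$ depend only on $K$ and the constants in the assumptions. Asymptotic statements hold along every sequence of models that satisfy the assumptions with the same constants.

## 2. Methods and theories

### 2.1 Identification and estimation

Fix $L\ge1$, $\rho>0$, and a nonincreasing function $g\ge0$ with $g(\rho)>0$. Let $\eta>0$ be a sufficiently small constant depending only on $L$.

**Assumption 1.** $\mathbb EX=0$, $\lambda_{\min}(\operatorname{Cov}X)\ge1/L$, and $\mathbb Ee^{v^\top X}\le e^{L|v|^2/2}$ for all $v$.

**Assumption 2.** Each $\beta_k$ has at most $s$ nonzero entries, and $\|B^*\|_F=1$.

**Assumption 3.** The predictors can be divided into sets $\mathcal C$ and $\mathcal D$, with $\mathcal D$ possibly empty, such that:

- (i) The rows of $B^*$ indexed by $\mathcal C$ satisfy $\sigma_{\min}(B^*_{\mathcal C})\ge1/L$.
- (ii) For each matrix $Q$ with at most $2d$ orthonormal columns, there is an event of probability at least $1-\eta$, determined by $X_{\mathcal D}$, on which the conditional law of $Q^\top X_{\mathcal C}$ given $X_{\mathcal D}$ is at least the measure $g(|v|)\,dv$.
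- (iii) $\|B^*_{\mathcal D}\|_F\le\eta\rho$.

**Assumption 4.** $\mathbb E|\epsilon|\le L$, $W$ is differentiable, and one of the following holds.

- (A) The link extends holomorphically to $\{u\in\mathbb C^d:\max_k|\operatorname{Im}u_k|<1/L\}$, with modulus at most $L$.
- (S) The link has continuous derivatives up to a fixed order $q\ge6K+8$, all bounded by $L$, and $g$ is positive everywhere.

Let $\mathcal P$ be the class of links allowed in the case under consideration. In case (S), Assumption 3 remains true when $\rho$ increases, and we take $\rho$ large enough for Lemma 4.

**Remark 1.** The set $\mathcal D$ accommodates dummy variables, and (iii) requires overlap between the index ranges at their different values. Two examples satisfy (ii) and (iii).

- $X_{\mathcal C}$ is any sub-Gaussian vector, possibly dependent on $X_{\mathcal D}$, plus independent $N(0,\sigma^2I)$ noise. Markov's inequality gives an everywhere positive $g$, and we may take $\rho=1/\eta$.
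- $X$ is any log-concave vector satisfying Assumption 1, with $\mathcal D=\varnothing$ and a small $\rho$ [22]. This includes bounded designs.

**Remark 2.** The extension in (A) exists when $\epsilon=\sigma\zeta+\xi$, where $\zeta$ has independent standard Gumbel coordinates and $\xi$ is any integrable vector independent of $\zeta$. Indeed, $\pi$ is then a mixture of softmax functions. If $|\operatorname{Im}u_k|\le\sigma$ for all $k$, the real part of each softmax denominator is at least $\cos(1)$ times the sum of the moduli of its terms. For Gaussian $\zeta$, the extension follows from the convolution formula.

**Theorem 1 (Uniform identification).** Under Assumptions 1–4, for each $\delta>0$ there is $h_0>0$, independent of $p$ and $s$, with the following property. If $\pi'\in\mathcal P$, $\|B'\|_F\le1$, and
$$
\mathbb E\big|\pi'(B'^\top X)-\pi(B^{*\top}X)\big|^2\le h_0,
$$
then $B'\ne0$ and $\big\|B'/\|B'\|_F-B^*\big\|_F\le\delta$.

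The estimator first obtains a rough solution and then repeatedly halves its error. Let
$$
\mathcal U=[-\rho_1,\rho_1]^d,\qquad \rho_1=\rho/(8L\sqrt d),
$$
and let $\mathcal S_m$ be the space of gradients of polynomials of degree at most $m$ on $\mathbb R^d$. Restricting the fitted link to gradients is what separates the classes. At accuracy $\delta$, we use
$$
m(\delta)=\lceil C\log(1/\delta)\rceil\ \text{ in case (A)},\qquad m(\delta)=\lceil C\delta^{-2/(q-1)}\rceil\ \text{ in case (S)}.
$$

Given a current estimate $\widehat B$, put $\widehat u_i=\widehat B^\top x_i$ and $\chi_i=\mathbb 1\{\widehat u_i\in\mathcal U\}$. On one fold, compute
$$
\widehat\pi=\operatorname*{arg\,min}_{f\in\mathcal S_m}\widehat{\mathbb E}\big[\chi|\mathbf y-f(\widehat u)|^2\big],\qquad \widehat H=\nabla\widehat\pi. \tag{2}
$$
On another fold, solve
$$
\min_{\Delta\in\mathbb R^{p\times d},\,f\in\mathcal S_m}\ \frac12\widehat{\mathbb E}\big[\chi|\mathbf y-f(\widehat u)-\widehat H(\widehat u)\Delta^\top x|^2\big]+\frac12\langle\widehat B,\Delta\rangle^2+\lambda\|\widehat B+\Delta\|_1. \tag{3}
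$$

> **Algorithm 1: Estimation with an unknown link**
>
> **Input:** Data divided into four equal parts, a sparsity bound $s$, and constants $C_1,C_2,\delta_0,h$.
>
> 1. Fix a finite subset of $\mathcal P$ that approximates every link within $h$ on $\{|u|\le1/h\}$.
> 2. For each $\pi'=\nabla W'$ in this subset, use half of part 1 to minimize $\widehat{\mathbb E}[W'(B^\top x)-\mathbf y^\top B^\top x]$ over $\mathcal K=\{B:\|B\|_F\le1,\ \|B\|_1\le\sqrt{ds}\}$.
> 3. On the other half, select the pair $(\pi',B)$ with the least squared prediction error. Set $\widehat B=B/\|B\|_F$ and $\delta=\delta_0$.
> 4. While part 2 contains two unused folds of size $n'=\lceil C_2^2s\ell/\delta^2\rceil$, solve (2) and (3) with $m=m(\delta)$ and $\lambda=C_1\sqrt{\ell/n'}$. Replace $\widehat B$ by $(\widehat B+\Delta)/\|\widehat B+\Delta\|_F$ and $\delta$ by $\delta/2$.
>
> **Output:** $\widehat B$ and the final $\delta$.

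The finite set in Step 1 exists by Lemma 2 and does not depend on $n$, $p$ or $s$. Thus the algorithm solves $O(\log n)$ convex programs of size polynomial in $n$ and $p$.

**Theorem 2 (Upper bound of the estimation error).** Suppose Assumptions 1–4 hold and $s\log(np)=o(n)$. Choose $C_1$ and then $C_2$ sufficiently large, and $\delta_0$ and then $h$ sufficiently small. With probability tending to one,
$$
\|\widehat B-B^*\|_F\le C\sqrt{\frac{s\log(np)}n},\qquad \|\widehat B-B^*\|_1\le Cs\sqrt{\frac{\log(np)}n}.
$$

**Theorem 3 (Lower bound of the estimation error).** Suppose it is known that $X\sim N(0,I_p)$ and that the errors are independent standard Gumbel variables. Let $p\ge n$, $2\le s\le\sqrt p$, and $s\log(np)=o(n)$. For large $n$,
$$
\inf_{\widehat B}\sup_{B^*}\mathbb P\left(\|\widehat B-B^*\|_F\ge c\sqrt{\frac{s\log(np)}n}\right)\ge\frac12,
$$
where the supremum is over matrices satisfying Assumption 2 with $\sigma_{\min}(B^*)=d^{-1/2}$.

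In this range, not knowing the link and the design distribution costs only a constant factor.

### 2.2 Statistical inference

Fix an entry $(j,k)$, and let $E_{jk}$ be the matrix with a one in that entry and zeros elsewhere. Take $\widehat B$ and $\delta$ from Algorithm 1, and put $m=m(\delta)$ and $n'=\lfloor n/4\rfloor$. Fit (2) on part 3 of the data.

Using only the predictors in part 4, choose $w_0\in\mathbb R$ and $w_1,\dots,w_{n'}\in\mathbb R^d$ to minimize $w_0^2+\widehat{\mathbb E}|w|^2$ subject to
$$
\begin{aligned}
&\widehat{\mathbb E}[w^\top f(\widehat u)]=0\quad\text{for all }f\in\mathcal S_m,\\
&\big\|\widehat{\mathbb E}[xw^\top\widehat H(\widehat u)]+w_0\widehat B-E_{jk}\big\|_{\max}\le C_3m^{3K+3}\sqrt{\ell/n'},\\
&|w_i|\le n^{1/4}\chi_i\quad\text{for }i=1,\dots,n'.
\end{aligned}\tag{4}
$$
The first constraint removes the link. The second removes the linear effect of the estimation error. The third ensures a normal limit.

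> **Algorithm 2: Confidence interval and $p$-value for $B^*_{jk}$**
>
> **Input:** $\widehat B$, $\widehat\pi$, the weights from (4), and a level $\alpha$.
>
> On part 4, compute
> $$\widehat b=\widehat B_{jk}+\widehat{\mathbb E}[w^\top\mathbf y],\qquad \widehat\sigma^2=\widehat{\mathbb E}\big[\{w^\top(\mathbf y-\widehat\pi(\widehat u))\}^2\big].$$
>
> **Output:** The interval $\widehat b\pm z_{\alpha/2}\widehat\sigma/\sqrt{n'}$, and the two-sided normal $p$-value of $\sqrt{n'}\,\widehat b/\widehat\sigma$ for the hypothesis $B^*_{jk}=0$.

**Theorem 4 (Asymptotic normality).** Assume the conditions of Theorem 2, and let $C_3$ be sufficiently large. Suppose that
$$
n\gg\{s\log(np)\}^2(\log n)^{6K+6}\quad\text{in case (A)},
$$
or, with $\nu=(6K+6)/(q-1)$, that
$$
n\gg\{s\log(np)\}^{(2-\nu)/(1-\nu)}\quad\text{in case (S)}.
$$
With probability tending to one, (4) is feasible and $c\le\widehat\sigma\le C$. Moreover,
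$$
\frac{\sqrt{n'}(\widehat b-B^*_{jk})}{\widehat\sigma}\overset{\mathrm d}{\longrightarrow}N(0,1).
$$

**Remark 3.** The input $s$ may be any upper bound on the sparsity that meets the sample size condition. The interval then has length of order $n^{-1/2}$, whatever the true sparsity. The theorem covers the model of Proposition 1 after rescaling, for each fixed $b$. There it gives a valid test of $B^*_{21}=0$.

### 2.3 Limits of identification and a growing number of classes

#### 2.3.1 Limits of identification

Assumption 4 asks for either an analytic link or predictors with full support. One cannot omit both. To show this, let $K=3$ and consider
$$
B^{(0)}=(e_1,\ e_2),\qquad B^{(1)}=\big(\tfrac78e_1+\tfrac18e_2,\ \tfrac18e_1+\tfrac78e_2\big).
$$
Predictor 2 acts on class 1 only under $B^{(1)}$. Dividing the coefficients and errors by $\|B^{(i)}\|_F$ restores our normalization.

**Theorem 5.**

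- (i) Let $X$ be uniform on $[-1,1]^p$. There are two bounded error distributions, whose links have bounded derivatives of every order, under which $B^{(0)}$ and $B^{(1)}$ give the same law of $(X,Y)$.
- (ii) Let $X\sim N(0,I_p)$ and let $R$ be large. There are two error distributions, each the law of a vector in $[-3R,3R]^3$ plus independent standard Gaussian noise, under which the samples from $B^{(0)}$ and $B^{(1)}$ have total variation distance at most $Cne^{-cR^2}$. In both models, $\mathbb E[X_2\mathbb 1\{Y=2\}]\ge c/R$. Here $c,C$ are absolute constants.

In (ii), a sample mean detects the relevance of predictor 2 once $n\gg R^2$. Deciding whether it acts on class 1 needs $e^{cR^2}$ observations. Hence the constants in Theorems 2 and 4 must grow quickly with the magnitude of the errors.

#### 2.3.2 A growing number of classes

For Gaussian predictors, the order $R^2$ in this exponent is attainable. The link needs no smoothness, and $K$ may grow. The next theorem replaces Assumptions 1–4 by its own conditions.

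**Theorem 6.** Let $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/L,L]$. Suppose each $\beta_k$ is $s$-sparse, $\max_k|\beta_k|\le1$, and
$$
\Big|\sum_{k=1}^Ka_k\beta_k\Big|\ge|a|/L\quad\text{whenever }\sum_{k=1}^Ka_k=0. \tag{5}
$$
There are constants $c_0,c,C>0$, depending only on $L$, for which the following holds. Suppose that $R\ge\sqrt{\log K}$ satisfies
$$
\mathbb P\big(\max_k|\epsilon_k|>R\big)\le\frac{c_0}{KR^2},\qquad e^{CR^2}\sqrt{\frac{s\log(np)}n}\le1.
$$
Then there is an estimator, depending on $(s,R,L)$, such that with probability at least $1-1/n$,
$$
\min_{\gamma\ge c}\ \max_k|\widehat\beta_k-\gamma\beta_k|\le e^{CR^2}\sqrt{\frac{s\log(np)}n}.
$$

**Remark 4.** Condition (5) holds, for example, when $\beta_k=(e_k+e_K)/\sqrt2$ for $k<K$, so that every subtype has one private and one shared risk factor. If the errors have uniformly sub-Gaussian coordinates, with arbitrary dependence, we can take $R\asymp\sqrt{\log K}$. The error bound is then polynomial in $K$, although the link is an unknown function of $K-1$ variables.

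## 3. Discussion

Under our assumptions, class-specific risk factors can be estimated and tested at the usual sparse rates without a parametric link or known exclusions. The information that separates the classes comes from the way the Hessian $H$ varies. Theorem 5 shows that this information can vanish when $H$ is constant over the observed range.

Several limitations remain. The errors must be independent of the predictors, and we do not treat linearly dependent contrasts. The constants in Theorems 1, 2 and 4 come from compactness and are not explicit. The finite set in Algorithm 1 may be very large, and we have not studied the procedure numerically. The intervals have the parametric length, but we do not claim that their variance is efficient. The estimator in Theorem 6 uses an exhaustive search. It remains open to combine general designs, efficient computation and polynomial dependence on $K$.

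## References

1. Tian Y, Rusinek H, Masurkar AV, Feng Y. $\ell_1$-penalized multinomial regression: estimation, inference, and prediction, with an application to risk factor identification for different dementia subtypes. arXiv:2302.02310.
2. Brillinger DR. A generalized linear model with "Gaussian" regressor variables. In: *A Festschrift for Erich L. Lehmann*. 1983.
3. Ruud PA. Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*. 1983.
4. Li KC, Duan N. Regression analysis under link violation. *Ann Statist*. 1989.
5. Zhang CH, Zhang SS. Confidence intervals for low dimensional parameters in high dimensional linear models. *J R Stat Soc B*. 2014.
6. van de Geer S, Bühlmann P, Ritov Y, Dezeure R. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann Statist*. 2014.
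7. Javanmard A, Montanari A. Confidence intervals and hypothesis testing for high-dimensional regression. *J Mach Learn Res*. 2014.
8. Cai TT, Guo Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann Statist*. 2017.
9. Eftekhari H, Banerjee M, Ritov Y. Inference in high-dimensional single-index models under symmetric designs. *J Mach Learn Res*. 2021.
10. Dai R, Song H, Barber RF, Raskutti G. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
11. Agarwal A, Kakade S, Karampatziakis N, Song L, Valiant G. Least squares revisited: scalable approaches for multi-class prediction. *ICML*. 2014.
12. Bao H, Eshraghi A, Wang Y. Brenier isotonic regression. arXiv:2603.10452.
13. McFadden D. Econometric models of probabilistic choice. In: *Structural Analysis of Discrete Data with Econometric Applications*. 1981.
14. Fox JT. Semiparametric estimation of multinomial discrete-choice models using a subset of choices. *RAND J Econ*. 2007.
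15. Lee LF. Semiparametric maximum likelihood estimation of polychotomous and sequential choice models. *J Econometrics*. 1995.
16. Lewbel A. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J Econometrics*. 2000.
17. Shi X, Shum M, Song W. Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica*. 2018.
18. Khan S, Ouyang F, Tamer E. Inference on semiparametric multinomial response models. *Quant Econ*. 2021.
19. Thompson TS. Some efficiency bounds for semiparametric discrete choice models. *J Econometrics*. 1993.
20. Allen R, Rehbeck J. Identification with additively separable heterogeneity. *Econometrica*. 2019.
21. Keane MP. A note on identification in the multinomial probit model. *J Bus Econ Stat*. 1992.
22. Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. *Random Struct Algorithms*. 2007.
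23. Bagby T, Bos L, Levenberg N. Multivariate simultaneous approximation. *Constr Approx*. 2002.
24. Loh PL, Wainwright MJ. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann Statist*. 2012.
25. Maurer A. A vector-contraction inequality for Rademacher complexities. *ALT*. 2016.
26. Lugosi G, Mendelson S. Mean estimation and regression under heavy-tailed distributions: a survey. *Found Comput Math*. 2019.

## Appendix: Proofs

Call $B$ *admissible* if $\|B\|_F=1$ and $\|B-B^*\|_F\le\min\{1/(2L),\eta\rho\}$. Write $M=m^{K+1}$. In both cases of Assumption 4, $M^3\delta\to0$ as $\delta\to0$ when $m=m(\delta)$. We take $\delta_0$ small enough that every unit matrix within $\delta_0$ of $B^*$ is admissible, and that $M^3\delta$ is below any required constant for $\delta\le\delta_0$.

### A.1 Lemmas and their proofs

**Lemma 1.** For any error distribution with $W\in C^2(\mathbb R^d)$, the matrices $\{H(u):u\in\mathbb R^d\}$ span the symmetric $d\times d$ matrices. In particular:

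- (a) If $t^\top H(u)t=0$ for all $u$, then $t=0$.
- (b) If $AH(u)$ is symmetric for all $u$, then $A$ is a multiple of the identity.

**Lemma 2.**

- (a) Links in $\mathcal P$ have derivatives up to order three bounded by $C$. Every sequence in $\mathcal P$ has a subsequence converging in $C^2$ on compact sets to the link of some error distribution. In case (A), the limit is analytic.
- (b) For $\pi\in\mathcal P$ and $m=m(\delta)$, some $f_0\in\mathcal S_m$ satisfies $\|f_0-\pi\|_{C^1(\mathcal U)}\le\delta^2$.
- (c) We have $\dim\mathcal S_m\le CM$, and $\|f\|_{C^1(\mathcal U)}\le CM\|f\|_{L^2(\mathcal U)}$ for $f\in\mathcal S_m$.

**Lemma 3.** Let $B$ be admissible and $U=B^\top X$. Any $\Delta\in\mathbb R^{p\times d}$ has a decomposition
$$
\Delta^\top X=A^\top U+N^\top Z+\Theta^\top X_{\mathcal D},
$$
where $Z$ has dimension at most $d$, the norms of $A,N,\Theta$ are at most $C\|\Delta\|_F$, and
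$$
\|\Delta-\gamma B\|_F\le\|A-\gamma I\|_F+\|N\|_F+\|\Theta\|_F\quad\text{for all }\gamma\in\mathbb R. \tag{6}
$$
There is an event $\mathcal A$, determined by $X_{\mathcal D}$, with $\mathbb P(\mathcal A)\ge1/2$ and $\operatorname{Cov}(X_{\mathcal D}\mid\mathcal A)\succeq I/(2L)$. On $\mathcal A$, the conditional law of $(U,Z)$ given $X_{\mathcal D}$ is at least
$$
g(2L|u|+|z|+\rho/4)\,du\,dz.
$$
This density is at least $g(\rho)$ on $\mathcal U\times\mathcal Z$, where $\mathcal Z=[-\rho_1,\rho_1]^{\dim Z}$.

**Lemma 4.** In case (S), let $\rho$ be sufficiently large. For admissible $B$, $U=B^\top X$, $\chi=\mathbb 1\{U\in\mathcal U\}$, any $\Delta$, and any $C^1$ gradient field $f$,
$$
\mathbb E\big[\chi|H(U)\Delta^\top X+f(U)|^2\big]+\langle B,\Delta\rangle^2\ge c\big(\|\Delta\|_F^2+\mathbb E[\chi|f(U)|^2]\big).
$$

For the next lemma, fix $\widehat B$ with $\|\widehat B\|_F=1$, and suppose that $\Delta^*=B^*-\widehat B$ satisfies $\|\Delta^*\|_F\le\delta\le\delta_0$. Take two independent folds of size $n'\le n$, and compute (2) on the first with $m=m(\delta)$. Let $\{\phi_a\}$ be a basis of $\mathcal S_m$ that is orthonormal for the inner product $\mathbb E[\chi f(\widehat u)^\top f'(\widehat u)]$. On the second fold, define
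$$
\Phi_i\theta=\chi_i\sum_a\theta_a\phi_a(\widehat u_i),\qquad D_i\Delta=\chi_i\widehat H(\widehat u_i)\Delta^\top x_i,\qquad \xi_i=\mathbf y_i-\pi(B^{*\top}x_i).
$$

**Lemma 5.** Put $\tau=\sqrt{\ell/n'}$ and suppose $\sqrt s\,\tau\le\delta$. With probability at least $1-C/n'$, the following hold.

- (a) $\|\widehat\pi-\pi\|_{C^1(\mathcal U)}\le CM^3\delta$. The eigenvalues of $\widehat{\mathbb E}\Phi^\top\Phi$ lie in $[1/2,2]$, and the diagonal entries of $\widehat{\mathbb E}D^\top D$ are at most $C$.
- (b) For some $\theta_0$, we have $\chi_i\mathbf y_i=\Phi_i\theta_0+D_i\Delta^*+r_i+\chi_i\xi_i$, where $\widehat{\mathbb E}|r|^2+\langle\widehat B,\Delta^*\rangle^2\le CM^6\delta^4$.
- (c) For all $\Delta,\theta$, with the expectation taken conditionally on the first fold,
$$\mathbb E|D\Delta+\Phi\theta|^2+\langle\widehat B,\Delta\rangle^2\ge c(\|\Delta\|_F^2+|\theta|^2).$$
- (d) For all $\Delta,\theta$,
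$$\widehat{\mathbb E}|D\Delta+\Phi\theta|^2+\langle\widehat B,\Delta\rangle^2\ge c\|\Delta\|_F^2-CM^3\tau^2\|\Delta\|_1^2.$$

**Proof of Lemma 1.** Let $S$ be symmetric with $\operatorname{tr}(SH(u))=0$ for all $u$. Equivalently, $\operatorname{div}(S\pi)=0$. We must show that $S=0$.

We use the familiar device of reducing to a binary choice by sending scores to infinity. Set $e_K=0$ in this proof, fix $k\ne l$, and put $a=e_k-e_l$. Adding $t$ to the scores of classes $k$ and $l$, and then subtracting the reference score from all scores, translates $u$. As $t\to\infty$, the translated links converge boundedly and almost everywhere to
$$
e_l+G(a^\top u)\,a,
$$
where $G$ is the distribution function of $\epsilon_l-\epsilon_k$.

The equation $\operatorname{div}(S\pi)=0$ is invariant under translation and passes to this limit in the sense of distributions. Hence the derivative of $G(a^\top u)$ in the direction $Sa$ vanishes. Since $G$ is not constant, $a^\top Sa=0$. Taking $l=K$ gives $S_{kk}=0$, and the other pairs give $S_{kl}=0$.

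Part (a) is the case $S=tt^\top$. In (b), linearity shows that $Avv^\top$ is symmetric for every $v$. Every vector is therefore an eigenvector of $A$, so $A$ is scalar. ∎

**Proof of Lemma 2.** (a) The derivative bounds are assumed in case (S) and follow from Cauchy's estimates in case (A). The error laws are tight, so a subsequence converges weakly. For fixed $u$, the integrand defining $W(u)$ is bounded and continuous in $\epsilon$. Thus $W$ converges pointwise to the function associated with the limiting law. The Arzelà–Ascoli theorem gives convergence of derivatives, and Montel's theorem gives analyticity in case (A).

(b) Theorem 1 of [23] implies that, for a compactly supported $C^{q+1}$ function $F$ and a fixed cube, there are polynomials $P_m$ of degree at most $m$ with
$$
\sup|\partial^\alpha(F-P_m)|\le C\|F\|_{C^{q+1}}m^{-(q+1-|\alpha|)},\qquad |\alpha|\le2,
$$
on that cube. In case (S), apply this to $W$ times a smooth cutoff and take $f_0=\nabla P_m$.

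In case (A), $W$ is holomorphic and bounded on a fixed complex neighborhood of $\mathcal U$. Its Chebyshev coefficients are therefore at most $Ce^{-c|\alpha|}$. The first two derivatives of the corresponding Chebyshev polynomials are at most $C|\alpha|^4$. Truncation at degree $m$ gives error at most $Ce^{-cm}$ in $C^2(\mathcal U)$.

(c) The dimension is at most $(m+1)^d$. Expansion in Legendre polynomials gives $\sup_{\mathcal U}|f|\le Cm^d\|f\|_{L^2(\mathcal U)}$. Markov's inequality for polynomials contributes a further factor $Cm^2$ for derivatives. ∎

**Proof of Lemma 3.** Let $Q_1$ be an orthonormal basis of the column space of $B_{\mathcal C}$. Write $\Delta_{\mathcal C}=B_{\mathcal C}A+Q_2N$, where $Q_2$ has at most $d$ orthonormal columns, all orthogonal to $Q_1$. Set $Z=Q_2^\top X_{\mathcal C}$ and $\Theta=\Delta_{\mathcal D}-B_{\mathcal D}A$. The norm bounds and (6) follow from $\sigma_{\min}(B_{\mathcal C})\ge1/(2L)$ and $\|B\|_F=1$.

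Let $\mathcal A$ be the intersection of the event in Assumption 3(ii), for $Q=(Q_1,Q_2)$, with $\{|B_{\mathcal D}^\top X_{\mathcal D}|\le\rho/(8L)\}$. Since $\|B_{\mathcal D}\|_F\le2\eta\rho$, Chebyshev's inequality gives
$$
\mathbb P(\mathcal A^c)\le\eta+256L^3\eta^2\le2\eta.
$$
Unit projections of $X_{\mathcal D}$ have fourth moments bounded in terms of $L$. By Cauchy–Schwarz, conditioning on $\mathcal A$ changes their variances by at most a constant times $L\sqrt\eta$. This proves the covariance bound for small $\eta$.

Finally, $U=T^\top Q_1^\top X_{\mathcal C}+B_{\mathcal D}^\top X_{\mathcal D}$, where $T=Q_1^\top B_{\mathcal C}$ has singular values in $[1/(2L),1]$. A change of variables gives the density bound. ∎

**Proof of Lemma 4.** We first show that, uniformly over $\pi\in\mathcal P$,
$$
\int_{\mathcal U}|H(u)t|^2du\ge c|t|^2,\qquad \int_{\mathcal U}|H(u)A_0^\top u+f(u)|^2du\ge c\|A_0\|_F^2 \tag{7}
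$$
for all vectors $t$, all trace-zero matrices $A_0$, and all $C^1$ gradient fields $f$.

Otherwise, there is a sequence with $|t|=1$, or with $\|A_0\|_F=1$, along which the corresponding integral tends to zero. In case (S), failure for every $\rho$ lets us also take $\rho\to\infty$ along this sequence. Pass to a limit using Lemma 2(a). In the first situation, $H(u)t=0$. In the second, $H(u)A_0^\top u$ is a local $L^2$ limit of gradient fields, so its Jacobian is symmetric. That Jacobian is
$$
H(u)A_0^\top+\sum_b(A_0^\top u)_b\,\partial_bH(u).
$$
The sum is symmetric, so $A_0H(u)$ is symmetric too.

In case (S), these identities hold on $\mathbb R^d$. In case (A), they hold on $\mathcal U$ and extend to $\mathbb R^d$ by analyticity. Lemma 1 forces $t=0$ or $A_0=0$, a contradiction. This proves (7).

Now apply Lemma 3, and write $A=A_0+\gamma I$ with $\operatorname{tr}A_0=0$. The law of $(U,Z,X_{\mathcal D})$ is at least $c$ times the product of the uniform laws on $\mathcal U$ and $\mathcal Z$ and the law of $X_{\mathcal D}$ given $\mathcal A$. Put $\bar\theta=\mathbb E[\Theta^\top X_{\mathcal D}\mid\mathcal A]$. A variance decomposition under this product law bounds the expectation in the lemma from below by
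$$
c\int_{\mathcal U}\Big\{|H(u)(A_0^\top u+\gamma u+\bar\theta)+f(u)|^2+\|NH(u)\|_F^2+\|\Theta H(u)\|_F^2\Big\}du.
$$
Both $H(u)u=\nabla(u^\top\pi-W)$ and $H(u)\bar\theta=\nabla(\bar\theta^\top\pi)$ are gradient fields. By (7) and (6), the last display is at least $c\|\Delta-\gamma B\|_F^2$.

Since $|\gamma|\le|\langle B,\Delta\rangle|+\|\Delta-\gamma B\|_F$, the left side of the lemma is at least $c\|\Delta\|_F^2$. The bound for $f$ then follows from the triangle inequality and $\mathbb E|H(U)\Delta^\top X|^2\le C\|\Delta\|_F^2$. ∎

**Proof of Lemma 5.** We use Bernstein's inequality in the following form. If $V_1,V_2$ have sub-Gaussian norms at most $a_1,a_2$, then with probability at least $1-(np)^{-4}$,
$$
|(\widehat{\mathbb E}-\mathbb E)V_1V_2|\le Ca_1a_2\tau. \tag{8}
$$
Since $M^3\delta\le1$ and $\delta\ge n^{-1/2}$, we have $M\le n^{1/6}$. Thus (8) can be applied to $C(p+M)^2$ products simultaneously.

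By Lemma 3, the law of $\widehat u$ is at least $c\,du$ on $\mathcal U$. Lemma 2(c) gives
$$
\Big\|\sum_a\theta_a\phi_a\Big\|_{C^1(\mathcal U)}\le CM|\theta|. \tag{9}
$$
By (8), on either fold, $\widehat{\mathbb E}\Phi^\top\Phi$ is within $CM^3\tau$ of the identity in operator norm.

(a) Take $f_0=\sum_a\theta_{0a}\phi_a$ from Lemma 2(b). On the first fold, the vector $\widehat{\mathbb E}[\Phi^\top(\mathbf y-f_0(\widehat u))]$ has mean of norm at most $C\delta$, by Bessel's inequality and the Lipschitz property of $\pi$. By (8), it is within $CM^{3/2}\tau$ of its mean. The normal equations and (9) give $\|\widehat\pi-f_0\|_{C^1(\mathcal U)}\le CM^{5/2}\delta$, which proves the first claim.

In particular, $\widehat H$ is bounded on $\mathcal U$. Given the first fold, $|D\Delta|$ has sub-Gaussian norm at most $C\|\Delta\|_F$. The diagonal bound follows from (8).

(b) The remainder is $r_i=\chi_i\{\pi(\widehat u_i+\Delta^{*\top}x_i)-f_0(\widehat u_i)-\widehat H(\widehat u_i)\Delta^{*\top}x_i\}$. Taylor's theorem and (a) give
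$$
|r_i|\le C\big(\delta^2+|\Delta^{*\top}x_i|^2+M^3\delta|\Delta^{*\top}x_i|\big).
$$
By Chebyshev's inequality, $\widehat{\mathbb E}|\Delta^{*\top}x|^4\le C\delta^4$ with probability at least $1-C/n'$. Also, $\langle\widehat B,\Delta^*\rangle=-\|\Delta^*\|_F^2/2$, because $\widehat B$ and $B^*$ have unit norm.

(c) Apply Lemma 4. Replacing $H$ by $\widehat H$ changes the square root of its left side by at most $CM^3\delta\|\Delta\|_F$.

(d) Let $\Gamma=(\widehat{\mathbb E}-\mathbb E)D^\top D$, and fix a small constant $c'>0$. Bernstein's inequality and a covering argument give $|v^\top\Gamma v|\le c'$ for all $2s'$-sparse unit vectors, where $s'=\lfloor c''n'/\ell\rfloor\ge1$, with probability at least $1-2e^{-cn'}$. By Lemma 12 in the supplement of [24], such a bound implies
$$
|v^\top\Gamma v|\le27c'(|v|^2+\|v\|_1^2/s')\quad\text{for all }v.
$$
The deviation of the $\Phi^\top\Phi$ term is at most $CM^3\tau|\theta|^2$. By (8), the deviation of the cross term is at most
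$$
CM^{3/2}\tau\|\Delta\|_1|\theta|\le c'|\theta|^2+CM^3\tau^2\|\Delta\|_1^2.
$$
Subtracting these deviations from (c) proves (d). ∎

### A.2 Proofs of theorems

**Proof of Proposition 1.** Let $\pi_0$ be the logit link. The population loss is strictly convex. By Stein's identity, its first-order condition is
$$
\mathbb E[X\pi_0(\widetilde B^\top X)^\top]=B^*\,\mathbb EH(B^{*\top}X).
$$
The left side vanishes at zero and has derivative $B\mapsto BH_0$ there, where $H_0^{-1}=3\begin{pmatrix}2&1\\1&2\end{pmatrix}$. The inverse function theorem gives $\widetilde B=B^*H(0)H_0^{-1}+o(b)$.

Let $h_{kl}$ be the density of $\epsilon_k-\epsilon_l$ at zero, multiplied by the conditional probability that the third error is smaller. That probability is $1/2$ by symmetry, so the variance condition gives $h_{12}>h_{23}$. Differentiating the class probabilities gives $H_{21}(0)=-h_{12}$ and $H_{22}(0)=h_{12}+h_{23}$. Hence
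$$
\widetilde B_{21}=3b(h_{23}-h_{12})+o(b)<0.\qquad∎
$$

**Proof of Theorem 1.** Suppose the conclusion fails along a sequence of models whose prediction errors tend to zero. The dimension $p$ may vary along the sequence. Apply Lemma 3 with $B=B^*$ and $\Delta=B'$.

Pass to a subsequence on which $\dim Z$ is constant, the matrices $A,N$ converge, and both links converge as in Lemma 2(a). We may also assume that the law of $\Theta^\top X_{\mathcal D}$ given $\mathcal A$ converges weakly to some $\mu$. Its fourth moments are bounded, so its covariance converges too. Use the same letters for the limits. The density bound in Lemma 3 and continuity give
$$
\pi(u)=\pi'(A^\top u+N^\top z+\theta) \tag{10}
$$
for $u\in\mathcal U$, $z\in\mathcal Z$ and $\theta\in\operatorname{supp}\mu$. The identity holds for all $u\in\mathbb R^d$, by analyticity in case (A) and by positivity of $g$ in case (S).

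Differentiating gives $H(u)=H'(\cdot)A^\top$, so $AH(u)$ is symmetric. By Lemma 1, $A=\gamma I$. Both Hessians are positive semidefinite and $H\not\equiv0$, so $\gamma>0$.

If $N^\top z+\theta$ took two different values, (10) would make $\pi$ periodic with some period $t\ne0$. Then $\int_0^1t^\top H(u+vt)t\,dv=0$ for all $u$, contradicting Lemma 1(a). Therefore $N=0$ and $\mu$ is a point mass. The covariance bound in Lemma 3 now gives $\|\Theta\|_F\to0$. By (6), $\|B'-\gamma B^*\|_F\to0$, a contradiction. ∎

**Proof of Theorem 2.** *Step 1: Initialization.* Put $U=B^{*\top}X$. The finite set contains a link $\pi'=\nabla W'$ with
$$
\mathbb E|\pi'(U)-\pi(U)|^2\le h^2+2\,\mathbb P(|U|>1/h)\le Ch^2.
$$
Let $\mathcal L(B)=\mathbb E[W'(B^\top X)-\mathbf y^\top B^\top X]$. A convex function with a $C$-Lipschitz gradient satisfies
$$
W'(v)-W'(u)-\pi'(u)^\top(v-u)\ge|\pi'(v)-\pi'(u)|^2/(2C).
$$
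Together with Cauchy–Schwarz, this gives, for $B\in\mathcal K$,
$$
\mathcal L(B)-\mathcal L(B^*)\ge c\,\mathbb E|\pi'(B^\top X)-\pi'(U)|^2-Ch.
$$

The loss is $2$-Lipschitz in $B^\top x$ and vanishes at $B=0$. Symmetrization and the vector contraction inequality [25] bound its expected uniform deviation over $\mathcal K$ by
$$
\frac{C\sqrt s}{n}\,\mathbb E\max_{j,k}\Big|\sum_i\sigma_{ik}x_{ij}\Big|\le C\sqrt{s\ell/n}=o(1),
$$
where the $\sigma_{ik}$ are independent random signs. Since $B^*\in\mathcal K$, the fit for $\pi'$ has prediction error at most $Ch+o_{\mathbb P}(1)$.

There are boundedly many candidates, and their validation losses are bounded. The selected pair therefore obeys the same bound. For small $h$, Theorem 1 gives $\|\widehat B-B^*\|_F\le\delta_0$ with probability tending to one.

*Step 2: One refinement.* Condition on the earlier folds and suppose $\|\widehat B-B^*\|_F\le\delta$. Put $\kappa=\sqrt s\,\tau$, so that $\delta/(2C_2)\le\kappa\le\delta/C_2$. Work on the event of Lemma 5.

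Stack the $D_i$ into $\mathbf D$, and let $\mathbf P$ be the projection orthogonal to the columns of the stacked $\Phi_i$. After minimizing over $f$, (3) is a Lasso problem with design
$$
\mathbf A\Delta=\big(\mathbf P\mathbf D\Delta/\sqrt{n'},\ \langle\widehat B,\Delta\rangle\big).
$$
Its response is $\mathbf A\Delta^*+\widetilde r+\widetilde\xi$, where $|\widetilde r|\le CM^3\delta^2$ and $\widetilde\xi=(\mathbf P(\chi_i\xi_i)_i/\sqrt{n'},0)$. For $\delta_0$ small in terms of $C_2$, we have $|\widetilde r|\le\kappa$.

Given the predictors, the $\xi_i$ are independent, centered and bounded. Hoeffding's inequality and Lemma 5(a) give $\|\mathbf A^\top\widetilde\xi\|_{\max}\le\lambda/2$ with probability at least $1-C/n$, for large $C_1$.

Let $e$ be the solution of (3) minus $\Delta^*$. Since $B^*$ has at most $ds$ nonzero entries, the Lasso basic inequality gives
$$
\tfrac14|\mathbf Ae|^2+\tfrac\lambda2\|e\|_1\le|\widetilde r|^2+2\lambda\sqrt{ds}\,\|e\|_F\le C\kappa(\kappa+\|e\|_F).
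$$
Combining this with Lemma 5(d), we obtain
$$
c\|e\|_F^2\le C\kappa(\kappa+\|e\|_F)+CM^3\kappa^2(\kappa+\|e\|_F)^2.
$$
As $M^3\kappa^2$ is small, $\|e\|_F\le C\kappa$, and then $\|e\|_1\le C\sqrt s\,\kappa$. These constants do not depend on $C_2$. Normalizing $B^*+e$ preserves both bounds up to constants, because $\|B^*\|_1\le\sqrt{ds}$. For large $C_2$, the new Frobenius error is at most $\delta/2$.

*Step 3: Iteration.* The fold sizes grow geometrically from a size of order $s\ell$. The failure probabilities therefore sum to $O(1/\ell)=o(1)$. The last fold has size of order $n$, so the final $\delta$ and $\kappa$ have order $\sqrt{s\ell/n}$. ∎

**Proof of Theorem 3.** Take $\beta_k=e_k/\sqrt d$ for $2\le k\le d$, and
$$
\beta_1=\big(\sqrt{1-t^2}\,e_1+tv\big)/\sqrt d,
$$
where $v$ is an $(s-1)$-sparse unit vector supported outside the first $d$ coordinates. All singular values of $B^*$ equal $d^{-1/2}$.

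The sparse Varshamov–Gilbert bound provides a set of such vectors with pairwise distances at least $c$ and logarithmic cardinality at least $cs\log(p/s)\ge c's\ell$. The logit Hessian is at most $I$, so the Kullback–Leibler divergence between any two sample laws is at most $2nt^2$. Take $t$ to be a small multiple of $\sqrt{s\ell/n}$ and apply Fano's inequality. ∎

**Proof of Theorem 4.** Condition on parts 1 and 2. By the proof of Theorem 2, with probability tending to one,
$$
\|\Delta^*\|_F\le\delta,\qquad \|\Delta^*\|_1\le C\sqrt s\,\delta,\qquad \sqrt s\,\tau\le\delta\le C\sqrt{s\ell/n}.
$$
Thus Lemma 5 applies to parts 3 and 4. In either case, the sample size condition implies
$$
\sqrt n\,M^3\delta^2\to0. \tag{11}
$$
All bounds below hold with probability tending to one.

*Step 1: Feasibility.* Let $\Omega$ be the matrix of the quadratic form in Lemma 5(c), and put $(V,\theta)=\Omega^{-1}(E_{jk},0)$. This pair has norm at most $C$. Define $w_i^\circ=D_iV+\Phi_i\theta$ and $w_0=\langle\widehat B,V\rangle$. Then
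$$
\mathbb E[\Phi^\top w^\circ]=0,\qquad \mathbb E[D^\top w^\circ]+w_0\widehat B=E_{jk},\qquad \mathbb E|w^\circ|^2+w_0^2\le C.
$$
By (9), $|w^\circ|$ has sub-Gaussian norm at most $CM$. Hence (8) gives
$$
\widehat{\mathbb E}|w^\circ|^2\le C,\qquad |\widehat{\mathbb E}\Phi^\top w^\circ|\le CM^{5/2}\tau,\qquad \|(\widehat{\mathbb E}-\mathbb E)D^\top w^\circ\|_{\max}\le CM\tau.
$$

Subtract from $w^\circ$ its empirical projection on $\Phi$. By Lemma 5(a), the projection has coefficient norm at most $CM^{5/2}\tau$. The resulting weights satisfy the first constraint of (4) exactly. They satisfy the second by Cauchy–Schwarz. They also obey
$$
|w_i|\le C(\sqrt{\log n}+M)\chi_i\le n^{1/4}\chi_i.
$$
Thus (4) is feasible, and its solution has $w_0^2+\widehat{\mathbb E}|w|^2\le C$.

*Step 2: Bias.* Lemma 5(b) and the first constraint give
$$
\begin{aligned}
\widehat b-B^*_{jk}={}&\widehat{\mathbb E}[w^\top\xi]+\big\langle\widehat{\mathbb E}[D^\top w]+w_0\widehat B-E_{jk},\ \Delta^*\big\rangle\\
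&+\widehat{\mathbb E}[w^\top r]-w_0\langle\widehat B,\Delta^*\rangle.
\end{aligned}
$$
The last three terms are at most $CM^3\tau\|\Delta^*\|_1+CM^3\delta^2\le CM^3\delta^2$ in absolute value. By (11), this is $o(n^{-1/2})$.

*Step 3: Variance.* Put $u_i=B^{*\top}x_i$. Condition also on part 3 and on the predictors in part 4, which fixes the weights. Let $v_i$ be the conditional variance of $w_i^\top\xi_i$, and put $\sigma^2=\widehat{\mathbb E}v$. Clearly $\sigma^2\le C$. Lemma 5(a) and a sub-Gaussian maximal bound give
$$
\max_i\chi_i\big\{|\widehat\pi(\widehat u_i)-\pi(u_i)|+\|\widehat H(\widehat u_i)-H(u_i)\|_F\big\}\le C\delta(M^3+\sqrt{\log n})=o(1). \tag{12}
$$

Let $\Delta=E_{jk}-\widehat B_{jk}\widehat B$. It is orthogonal to $\widehat B$, with $\|\Delta\|_F\le1$ and $\|\Delta\|_1\le C\sqrt s$. The second constraint and (12) imply
$$
\widehat{\mathbb E}[w^\top H(u)\Delta^\top x]=1-\widehat B_{jk}^2+o(1)\ge L^{-2}-o(1).
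$$
The last inequality holds because $B^*$ has another column, whose norm is at least $1/L$.

Each class probability, including $\pi_K=1-\sum_{l<K}\pi_l$, is nonnegative on $\mathbb R^d$ and has a bounded Hessian. Taylor's theorem therefore gives $|\nabla\pi_l|^2\le C\pi_l$. For $a\in\mathbb R^d$, set $a_K=0$ and $\bar a=\sum_la_l\pi_l$. Then
$$
|Ha|^2=\Big|\sum_{l=1}^K(a_l-\bar a)\nabla\pi_l\Big|^2\le C\sum_{l=1}^K\pi_l(a_l-\bar a)^2.
$$
Thus $|H(u_i)w_i|^2\le Cv_i$. Since $\widehat{\mathbb E}|\Delta^\top x|^2\le C$, Cauchy–Schwarz yields $\sigma\ge c$.

*Step 4: Normal limit.* The variables $w_i^\top\xi_i$ are conditionally independent, centered and bounded by $2n^{1/4}$. The Lindeberg–Feller theorem shows that $\sqrt{n'}\,\widehat{\mathbb E}[w^\top\xi]/\sigma$ converges to $N(0,1)$.

The average $\widehat{\mathbb E}(w^\top\xi)^2$ has conditional mean $\sigma^2$ and conditional variance $O(n^{-1/2})$. By (12), it differs from $\widehat\sigma^2$ by $o_{\mathbb P}(1)$. Slutsky's lemma completes the proof. ∎

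**Proof of Theorem 5.** For $t\in\{0,1/2\}$, set $w_{12}=(1+t)/9$ and $w_{13}=w_{23}=1/9$, symmetrically in the indices. Define $\xi^{(t)}\in\mathbb R^3$ as follows.

- For each pair $k<l$, with probability $w_{kl}$, set $\xi_k=T$ and $\xi_l=-T$, where $T$ is uniform on $[-R,R]$. Set the third coordinate to $-3R$.
- For each $k$, with probability $\frac13-\frac12\sum_{l\ne k}w_{kl}$, set $\xi_k=0$. Set the other coordinates to $-3R$.

These probabilities are positive and sum to one. Let $a=(1,-1,0)^\top$. If the scores $v\in\mathbb R^3$ have range at most $2R$ and mean $\bar v$, class $k$ is chosen with probability
$$
\Lambda^{(t)}_k(v)=\frac13+\frac1{4R}\sum_{l\ne k}w_{kl}(v_k-v_l)=\frac13+\frac1{4R}\Big\{\frac{v_k-\bar v}3+\frac t9(v_1-v_2)a_k\Big\}.
$$
The scores under $B^{(0)}$ are $v=(X_1,X_2,0)$. Those under $B^{(1)}$ are $v'=v-(v_1-v_2)a/8$, whose range is no larger. Substitution gives
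$$
\Lambda^{(1/2)}(v')=\Lambda^{(0)}(v). \tag{13}
$$
Pair $B^{(0)}$ with the errors $\xi^{(0)}+\zeta$, and $B^{(1)}$ with $\xi^{(1/2)}+\zeta$, where $\zeta$ is independent and centered.

For (i), take $R=2$, and let the coordinates of $\zeta$ be independent with a symmetric $C^\infty$ density supported on $[-1,1]$. By convolution, both links have bounded derivatives of every order. The ranges of $v+\zeta$ and $v'+\zeta$ are always at most $2R$. Since $\Lambda^{(t)}$ is affine, (13) shows that the two conditional laws of $Y$ agree.

For (ii), take $\zeta\sim N(0,I_3)$. The ranges exceed $2R$ with probability at most $Ce^{-cR^2}$. By Cauchy–Schwarz, the conditional class probabilities in each model are within $Ce^{-cR^2}$ of $\Lambda^{(0)}(v)$ in $L^2$. Total variation is subadditive over observations, which gives the stated bound. Finally, $\mathbb E[X_2\Lambda_2^{(0)}(v)]=1/(18R)$. ∎

**Proof of Theorem 6.** In this proof, $B=(\beta_1,\dots,\beta_K)$, and $\mathbf y$ contains all $K$ class indicators. Constants depend only on $L$. We write $\delta$ for a bound of the form $e^{CR^2}\sqrt{s\ell/n}$, where $C$ may increase from line to line. This absorbs fixed powers of $K$ and $R$. Taking the constant in the theorem large enough makes each $R\delta$ below as small as required.

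*Step 1: The estimator.* Consider the moments
$$
\mathbb E[X_iX_j],\qquad \mathbb E[e^{w^\top X}\mathbf y_k],\qquad \mathbb E[e^{w^\top X}X_j\mathbf y_k],
$$
where $w$ ranges over a $1/n$-net of the $Ks$-sparse vectors of norm at most $C_4R$. The logarithm of the number of these moments is at most $CKs\ell$, and the variances are at most $e^{CR^2}$.

A median-of-means estimator has error at most $C\sqrt{\operatorname{Var}\cdot\log(1/\alpha)/n}$ with probability at least $1-\alpha$, provided $\log(1/\alpha)\le cn$ [26]. With probability at least $1-1/n$, all the moments are therefore estimated within $\delta$. Choose any model $(B',\Sigma',\epsilon')$ that satisfies the hypotheses and matches the estimates to this accuracy. The true model is one such choice. Output $B'$.

The moments are $e^{CR^2}$-Lipschitz in $w$. Hence the two models agree within $\delta$ for all $Ks$-sparse $w$ with $|w|\le C_4R$.

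*Step 2: Tilted covariances.* Let $\bar\pi(v)$ be the vector of class probabilities when the scores are $B^\top X+\epsilon+v$, averaged over $X$ and $\epsilon$. By (5), every $v\in\mathbb R^K$ equals $B^\top\Sigma w$, up to a common constant, for some $w$ supported on the nonzero rows of $B$ with $|w|\le L^2|v|$.

Tilting by $e^{w^\top X}$ changes the law of $X$ to $N(\Sigma w,\Sigma)$. It follows that $\bar\pi$ is smooth and that, with $\bar H=\nabla\bar\pi$,
$$
\operatorname{Cov}_w(X,\mathbf y)=\Sigma B\bar H(v). \tag{14}
$$
The matrix $\bar H$ is a Hessian with zero row sums and nonpositive off-diagonal entries. Thus
$$
\bar H=\sum_{k<l}h_{kl}a_{kl}a_{kl}^\top,\qquad a_{kl}=e_k-e_l\in\mathbb R^K,\quad h_{kl}\ge0.
$$
Applying Cauchy–Schwarz to column $b$ of (14), and then using (5), gives $\bar H_{bb}\le C\sqrt{\bar\pi_b}$.

Restrict (14) to the at most $2Ks$ rows on which $B$ or $B'$ is nonzero, and invert the corresponding covariance block. The normalizing constants of the tilts are at least one. Step 1 therefore gives $\|B\bar H-B'\bar H'\|_F\le\delta$, with both Hessians evaluated at the same tilt $w$. Since $B'\bar H'B'^\top$ is positive semidefinite,
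$$
\|B\bar HB'^\top-B'\bar HB^\top\|_F\le\delta,\qquad \operatorname{tr}(B\bar HB'^\top)\ge-\delta. \tag{15}
$$

*Step 3: Isolating two classes.* Put $\eta_0=2c_0/(KR^2)$ and
$$
R_1=R+\sqrt{2L\log(4K/\eta_0)}\le CR\sqrt{\log(1/c_0)}.
$$
With probability at least $1-\eta_0$, all scores $\beta_k^\top X+\epsilon_k$ lie in $[-R_1,R_1]$.

Fix $k\ne l$, and consider $v=6R_1(e_k+e_l)+te_k$ for $|t|\le3R_1$. Along this segment, the other classes have total probability at most $\eta_0$. Meanwhile, $\bar\pi_k$ rises from at most $\eta_0$ to at least $1-\eta_0$. At some point of the segment, therefore,
$$
\bar H_{kk}\ge\frac1{12R_1},\qquad \sum_{b\ne k,l}\bar H_{bb}\le C\sqrt{K\eta_0}\le\frac{C\sqrt{c_0}}R.
$$
For small $c_0$, this gives $h_{kl}\ge1/(24R_1)$. The weights of all other pairs sum to at most $\vartheta h_{kl}$, where $\vartheta=C\sqrt{c_0\log(1/c_0)}$ and $C$ does not depend on $c_0$. Choose $C_4$ large enough that (15) applies at these points.

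*Step 4: A common scale.* Define $\|\Delta\|_\star=\max_{k<l}|\Delta a_{kl}|$. Choose $\gamma$ to minimize $\|B'-\gamma B\|_\star$, and put $\Delta=B'-\gamma B$. The first inequality in (15) is unchanged when $B'$ is replaced by $\Delta$.

We have $\sqrt2/L\le|Ba_{kl}|\le2$, and $\|xy^\top-yx^\top\|_F=\sqrt2\,|x|\operatorname{dist}(y,\mathbb Rx)$ for all vectors $x,y$. Evaluating (15) at the point from Step 3 yields a number $\gamma_{kl}$ with
$$
|B'a_{kl}-\gamma_{kl}Ba_{kl}|\le\omega:=\delta+C\vartheta\|\Delta\|_\star.
$$
For distinct $k,l,b$, the relation $a_{kl}+a_{lb}+a_{bk}=0$ and (5) imply $|\gamma_{kl}-\gamma_{lb}|\le3L\omega$. Any two pairs are joined by at most two such comparisons. All the $\gamma_{kl}$ are thus within $6L\omega$ of each other, and $\|\Delta\|_\star\le C\omega$. For small $c_0$, we conclude that $\|\Delta\|_\star\le\delta$.

Since $B'$ also satisfies (5), we have $|\gamma|\ge c$. At any point from Step 3,
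$$
\operatorname{tr}(B\bar HB'^\top)=\gamma\operatorname{tr}(B\bar HB^\top)+O(\delta),\qquad \operatorname{tr}(B\bar HB^\top)\ge c/R.
$$
The second inequality in (15) therefore forces $\gamma>0$. Finally, $\Delta a_{kK}=\widehat\beta_k-\gamma\beta_k$, which proves the theorem. ∎
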